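\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{fact}{Fact}
\newtheorem{claim}{Claim}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cost}{\operatorname{cost}}

\begin{document}

\title{Approximating the Probability of Pareto Inefficiency\\ under Independent Uncertain Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When preferences are uncertain, a given assignment carries some risk of not being Pareto optimal. Computing this risk exactly is \#P-hard, and direct simulation cannot measure it when it is small. We give a fully polynomial randomized approximation scheme (FPRAS) for it in the lottery model, where each agent independently draws her preferences from an explicit list. The result holds for the assignment problem and for two-sided one-to-one matching, both with ordinal preferences and with private values and money. One agent's values for different partners may be arbitrarily correlated. With money, we also obtain an FPRAS for the expected welfare loss. For the assignment problem, the FPRAS for the risk extends to independent models that allow us to compute, and condition on, comparisons between two items. If agents may be correlated in disjoint pairs, there is no FPRAS unless NP${}={}$RP. The main proof uses Reimer's inequality and its dual to split a typical improving cycle along a polynomial-size family of cuts.
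\end{abstract}

\begin{keyword}
Assignment problem, Two-sided matching, Pareto optimality, Uncertain preferences, Approximate counting.

\emph{JEL}: C63 and C78
\end{keyword}

\maketitle

\section{Introduction}

A planner who knows the agents' preferences only in distribution cannot usually promise a Pareto optimal (PO) outcome. She can still ask how likely her assignment is to fail. Aziz, de Haan, and Rastegari~\cite{AHR} initiated the computational study of this question, and further models were treated in~\cite{ABHR}. Parallel questions have been studied for stability~\cite{ABG} and envy-freeness~\cite{AIL}. We consider the following uncertainty models.
\begin{itemize}
\item \textbf{Lottery Model}: Each agent independently draws her type from an explicit list with given rational probabilities.
\item \textbf{Independent Uncertainty Models}: Agents are independent, but their distributions may be given implicitly.
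\item \textbf{Paired Lottery Model}: Agents are divided into independent groups of size at most two, each with an explicit joint distribution.
\end{itemize}
In a market \emph{without money}, a type is a ranking of the possible partners, with ties allowed. In a market \emph{with money}~\cite{ShSh}, it is a vector of values, and a matching is PO if it maximizes the total value. Our problems are as follows.
\begin{itemize}
\item {\sc NonPO-Probability}: compute the probability that a given matching is not PO.
\item {\sc ExpectedWelfareLoss}: with money, compute the expected difference between the maximum total value and that of a given matching.
\end{itemize}

For the assignment problem in the lottery model, Aziz et al.~\cite{AHR} decide in polynomial time whether the probability of being PO is zero or one, and they show that computing it is \#P-complete. Their reduction in effect counts the independent sets of a graph. Hence the probability of being PO has no FPRAS unless NP${}={}$RP~\cite{DFJ}. This leaves the complementary probability, which is the informative one for a good assignment. It is the probability of a union of exponentially many events, one for each trading cycle. It can be exponentially smaller than the expected number of trading cycles, so the standard estimator for unions~\cite{KLM} does not suffice.

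The closest earlier work concerns network reliability. With ties, {\sc NonPO-Probability} contains the problem of computing the probability that $s$ reaches $t$ in a digraph with independent arcs. An FPRAS for that problem was known for acyclic digraphs~\cite{ACJR,FeGu}, and Feng, Fu, and Guo~\cite{FFG} recently found one for all digraphs. Chen and Liu~\cite{ChLi} give an FPRAS for counting common bases of two matroids. They deduce one for the probability that a random bipartite graph has a perfect matching. Strict preferences without money appear to be within reach of their theorem as well. Money adds a different difficulty: gains and losses are summed along a cycle, and a single cycle already encodes the counting of knapsack solutions~\cite{MoSi,Dyer}. We know of no published FPRAS for this setting.

\paragraph{Results}
We show that {\sc NonPO-Probability} has an FPRAS in the lottery model, for the assignment problem and for two-sided one-to-one matching, with or without money. This follows from Theorem~\ref{thm:main}, which approximates the probability of a negative cycle in a digraph where each node has independent outgoing and incoming types. The cost of an arc is an arbitrary function of the outgoing type of its tail and the incoming type of its head. We can also approximately sample a profile conditioned on failure, and we can impose a matroid constraint on the assignment problem. Table~\ref{table:summary} lists the other results. The running times are polynomials of high degree, which we do not try to optimize.

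\begin{table}[h]
\centering
\small
\begin{tabular}{lll}
\toprule
\textbf{Problem}&\textbf{Model}&\textbf{Approximability}\\
\midrule
{\sc NonPO-Probability}&lottery&FPRAS (Cor.~\ref{cor:markets})\\
&independent, tail access$^*$&FPRAS (Thm.~\ref{thm:indep})\\
&paired lottery&no FPRAS (Thm.~\ref{thm:pairs})\\
\midrule
{\sc ExpectedWelfareLoss}&lottery&FPRAS (Thm.~\ref{thm:loss})\\
\midrule
{\sc PO-Probability}&lottery&no FPRAS (\cite{AHR,DFJ})\\
\bottomrule
\end{tabular}
\caption{Overview. Negative entries assume NP${}\neq{}$RP. $^*$For the assignment problem only; tail access is defined in Section~\ref{sec:indep}.}
\label{table:summary}
\end{table}

Two features separate our problem from reliability. The arcs controlled by one agent can be negatively correlated, so Harris's inequality, which is used in~\cite{FFG}, does not apply. Costs also have both signs, so a graph search has no natural order in which to settle the nodes. We replace Harris's inequality by an uncrossing argument combined with the dual of Reimer's inequality~\cite{KSS}. We replace the search order by a small family of cuts, which is needed only in the analysis.

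The surrounding framework uses known ideas. Learning the weights of a Markov chain by annealing comes from Jerrum, Sinclair, and Vigoda~\cite{JSV}, and was also the approach of the first version of~\cite{FFG}. Weighting a state by the reciprocal of a tail probability appears in~\cite{HeSt}. We bound congestion with complementary configurations as in~\cite{JeSi}, and we allow an exceptional set of small measure as in~\cite{LoSi,RoWa}.

\section{Preliminaries}

An \emph{FPRAS} for a quantity $q\ge0$ takes an instance and $\varepsilon\in(0,1)$. It runs in time polynomial in the input length and $1/\varepsilon$, and with probability at least $3/4$ returns a number in $[(1-\varepsilon)q,(1+\varepsilon)q]$. Taking medians reduces the failure probability. Numbers are written in binary, and logarithms have base two.

A \emph{market} has left agents $1^+,\dots,n^+$ and right agents $1^-,\dots,n^-$, where $n\ge2$. The given matching pairs $v^+$ with $v^-$ for each $v$. The \emph{assignment problem} is the case in which the right agents are items, which are indifferent among all partners. Unmatched agents and unequal sides are handled by adding indifferent dummy partners.

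Without money, a type is a weak order over the other side. A matching is PO if no other matching makes some agent better off and none worse off. With money, the type of agent $\alpha$ specifies a rational value $\operatorname{val}_\alpha(\beta)$ for each possible partner $\beta$. Utilities are quasi-linear and transfers are unrestricted, so a matching is PO if and only if it maximizes the sum of the agents' values.

An \emph{exchange network} has node set $V=\{1,\dots,n\}$ and agent set $N=\{v^+,v^-:v\in V\}$. A \emph{profile} $x$ gives each agent $\alpha$ a type $x_\alpha$. For $u\ne v$, the arc from $u$ to $v$ has cost
\[
c_{uv}(x_{u^+},x_{v^-})\in\mathbb{Q}\cup\{+\infty\}.
\]
In the lottery model these functions are given as tables. We write $\Omega$ for the set of profiles and $\mu$ for the product distribution on $\Omega$. Types of probability zero are discarded.

Paths and cycles are directed and simple, and use only arcs of finite cost. The \emph{agents of} a path or cycle are the agents $u^+$ and $v^-$ for its arcs $(u,v)$. Their types determine its cost. Note that arc-disjoint parts of one path or cycle have disjoint sets of agents.

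A market defines an exchange network in which the arc $(u,v)$ stands for matching $u^+$ with $v^-$. With money, let
\[
c_{uv}=\operatorname{val}_{u^+}(u^-)-\operatorname{val}_{u^+}(v^-)
+\operatorname{val}_{v^-}(v^+)-\operatorname{val}_{v^-}(u^+).
\]
Without money, let $c_{uv}=+\infty$ if one of the two agents becomes worse off, $c_{uv}=0$ if both are indifferent, and $c_{uv}=-1$ otherwise. Every other matching arises from the given one by trading along disjoint cycles. This gives the following.

\begin{fact}[Folklore]\label{fact:cycle}
The given matching is PO if and only if its exchange network has no cycle of negative cost.
\end{fact}

\begin{example}
Consider an assignment problem with money in which agent $i$ holds item $o_i$. The values for $(o_1,o_2,o_3)$ and their probabilities are:
\begin{align*}
1:&\quad (0,3,-3)~~(0.5), &&(0,-3,3)~~(0.5)\\
2:&\quad (-2,0,-9)~~(0.1), &&(-4,0,-9)~~(0.9)\\
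3:&\quad (-4,-9,0).
\end{align*}
The only cycle that can be negative is the swap between agents $1$ and $2$, and it is negative with probability $0.05$. The arcs $(1,2)$ and $(1,3)$ are each negative with probability $0.5$, but never together.
\end{example}

We use two inequalities, both valid for arbitrary events in a finite product probability space $(\Omega,\mu)$. A set $S$ of coordinates \emph{certifies} an event $A$ at $x$ if every profile that agrees with $x$ on $S$ belongs to $A$.

\begin{fact}[Reimer~\cite{Reim}, conjectured by van den Berg and Kesten~\cite{BeKe}]\label{fact:bkr}
For $x\sim\mu$, the probability that events $A_1,\dots,A_r$ are certified at $x$ by pairwise disjoint sets is at most $\mu(A_1)\cdots\mu(A_r)$.
\end{fact}

The usual statement has $r=2$, and the general case follows by induction.

\begin{fact}[Kahn, Saks, and Smyth~\cite{KSS}; see also~\cite{GoRi}]\label{fact:kss}
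For independent $x,y\sim\mu$, the probability that there are disjoint sets $S,S'$ such that $S$ certifies $A$ at $x$ and $S'$ certifies $A'$ at $y$ is at most $\mu(A\cap A')$.
\end{fact}

\section{Lottery Model}

Let $B\subseteq\Omega$ be the set of profiles with a negative cycle, and let $q=\mu(B)$.

\begin{theorem}\label{thm:main}
For exchange networks in the lottery model, there is an FPRAS for $q$. If $q>0$, one can also sample within total variation distance $\varepsilon$ of $\mu(\cdot\mid B)$ in time polynomial in the input length and $1/\varepsilon$.
\end{theorem}

\begin{proof}
We assume $q>0$ until the last step of the proof. Let $b\ge1$ be a polynomially bounded integer such that every profile has probability at least $2^{-b}$. Put
\[
h=n^2(b+1),\qquad C=5n^4b.
\]
For $u\neq v$, let $D_{uv}(x)$ be the least cost of a $u$--$v$ path under $x$, or $+\infty$ if there is none. Define
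\[
d_{uv}(x)=\begin{cases}-\infty&\text{if }x\in B,\\ D_{uv}(x)&\text{otherwise,}\end{cases}
\qquad
F_{uv}(a)=\mu\{x:d_{uv}(x)\le a\}
\]
for $a\in[-\infty,+\infty]$. The Bellman--Ford algorithm computes $d_{uv}(x)$ in polynomial time. We have $2^{-b}\le q=F_{uv}(-\infty)\le F_{uv}(a)\le1$. To treat negative cycles like paths, we also set $F_{uu}(a)=q$ for $a<0$.

The algorithm samples from an approximation of the distribution
\[
\pi(x)=\frac{\mu(x)W(x)}{Z},\quad\text{where}\quad
W(x)=\max_{u\ne v}\frac1{F_{uv}(d_{uv}(x))},\quad Z=\E_\mu W.
\]
Thus $W\ge1$ everywhere and $W=1/q$ on $B$. If $x$ has a $u$--$v$ path of cost $a$, then $W(x)\ge1/F_{uv}(a)$. As for any distribution function,
\begin{equation}\label{eq:tail}
\mu\{x:F_{uv}(d_{uv}(x))\le\theta\}\le\theta\qquad\text{for all }\theta\ge0.
\end{equation}
Integrating gives $\E_\mu[1/F_{uv}(d_{uv})]\le1+b$, and hence $1\le Z\le h$. In particular, $\pi(B)\ge1/h$.

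\paragraph{Joining two paths}
Our first claim takes the place of Harris's inequality.

\begin{claim}\label{claim:glue}
Let $s,u,t$ be nodes with $u\notin\{s,t\}$, and let $a,a'$ be real numbers, with $a+a'<0$ if $s=t$. Then
\[
F_{su}(a)\,F_{ut}(a')\le C\,F_{st}(a+a').
\]
\end{claim}

\begin{proof}
Write $c=a+a'$. Let $A=B$ if $s=t$, and $A=B\cup\{D_{st}\le c\}$ otherwise. Then $\mu(A)=F_{st}(c)\ge q$. For independent $x,y\sim\mu$, consider the following events, which we call \emph{tests}:
\begin{itemize}
\item for each $v\ne w$, the event $D_{vw}(x)+D_{wv}(y)<0$;
\item if $s\ne t$, for each $v$, the event $D_{sv}(x)+D_{vt}(y)\le c$.
\end{itemize}
Here $D_{vv}=0$ is attained by the empty path. There are at most $n^2$ tests. Let $\Lambda$ be the probability that at least one is passed. Then
\begin{equation}\label{eq:lambda}
F_{su}(a)F_{ut}(a')\le2q+\Lambda.
\end{equation}
Say that a test is passed \emph{disjointly} if it is passed and its two distances are attained by paths with disjoint sets of agents.

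Suppose that $x,y\notin B$ and that some test is passed. We show that some test is passed disjointly. Take shortest paths $P$ under $x$ and $Q$ under $y$ for the given test, and let $v$ be the node where $P$ ends and $Q$ starts. Since there are no negative cycles, all their subpaths are shortest paths too.

If $Q$ meets $P$ after $v$, let $w$ be the first node at which it does. The parts of $P$ from $w$ to $v$ and of $Q$ from $v$ to $w$ form a simple cycle, so their agents are disjoint. If their total cost is negative, we are done. Otherwise, delete both parts and repeat with $w$ in place of $v$. The total cost of $P$ and $Q$ does not increase. If we never find a negative total, we end with paths that share only their junction. For a test of the first kind both paths would then be empty, which is impossible because their total cost is negative. For a test of the second kind they pass the test at their junction disjointly.

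Next we cover most of each test by a few rectangles. A test has the form $X(x)+Y(y)\in I$, where $I$ is $(-\infty,0)$ or $(-\infty,c]$. Put $\delta=1/(2n^2)$ and $g(z)=\mu\{y:z+Y(y)\in I\}$. Group the values $z$ of $X$ with $g(z)>0$ by the interval $((1-\delta)^{j+1},(1-\delta)^j]$ that contains $g(z)$. Since then $g(z)\ge2^{-b}$, there are at most $J=2n^2b+1$ groups. Let $z_j$ be the largest value in group $j$, and set
\[
A_j=\{X\le z_j\},\qquad A'_j=\{z_j+Y\in I\}.
\]
The rectangle $A_j\times A'_j$ is contained in the test. For $z$ in group $j$ we have $z\le z_j$ and $g(z_j)\ge(1-\delta)g(z)$. So the rectangles cover all but a $\delta$ fraction of the probability of the test. Summed over all tests, the uncovered probability is at most $n^2\delta\Lambda=\Lambda/2$.

If $(x,y)\in A_j\times A'_j$ passes the test disjointly, then the agents of the two paths certify $A_j$ at $x$ and $A'_j$ at $y$. By Fact~\ref{fact:kss}, this happens with probability at most $\mu(A_j\cap A'_j)$. A profile in $A_j\cap A'_j$ has a closed walk of negative cost or an $s$--$t$ walk of cost at most $c$, according to the kind of test. In both cases it lies in $A$. Therefore
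\[
\Lambda\le2q+\Lambda/2+n^2J\mu(A).
\]
With~\eqref{eq:lambda}, this gives $F_{su}(a)F_{ut}(a')\le(6+2n^2J)\mu(A)\le C\mu(A)$.
\end{proof}

\paragraph{Regular profiles}
Call $\sigma_{uv}(a)=\log(1/F_{uv}(a))$ the \emph{surprise} of cost $a$ between $u$ and $v$. It lies in $[0,b]$ and is nonincreasing in $a$.

For each $x$ with $W(x)>1$, fix a \emph{witness} $v_0,\dots,v_k$. If $x\in B$, it is a negative cycle, with $v_k=v_0$. Otherwise, it is a shortest path between a pair that attains the maximum in $W(x)$. For $i<j$, let $\cost(i,j)$ be the cost of the segment from $v_i$ to $v_j$, and write
\[
\sigma(i,j)=\sigma_{v_iv_j}(\cost(i,j)),\qquad\sigma(i,i)=0,\qquad\varphi_i=\sigma(0,i).
\]
Then $\varphi_k=\log W(x)$. Claim~\ref{claim:glue} gives
\begin{equation}\label{eq:lower}
\sigma(i,j)\ge\varphi_j-\varphi_i-\log C\qquad\text{for }0\le i\le j\le k.
\end{equation}
Fix $\xi\in(0,1)$ and let $L=\lceil\log(8h^3C/\xi)\rceil$, so that $L\ge1+\log C$. Call $x$ \emph{regular} if $W(x)=1$ or its witness satisfies
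\begin{equation}\label{eq:upper}
\sigma(i,j)\le\varphi_j-\varphi_i+L\qquad\text{for }0\le i\le j\le k.
\end{equation}

\begin{claim}\label{claim:regular}
The profiles that are not regular have $\pi$-probability at most $\xi$.
\end{claim}

\begin{proof}
Suppose that~\eqref{eq:upper} fails for $x$ at $(i,j)$. Applying~\eqref{eq:lower} to $(j,k)$ gives
\begin{equation}\label{eq:three}
\sigma(0,i)+\sigma(i,j)+\sigma(j,k)>\log W(x)+L-\log C.
\end{equation}
At least two of these three segments are nonempty, since otherwise the left side equals $\log W(x)$. Hence each nonempty segment is a path. Label it by $(u,v,\ell)$, where $u,v$ are its endpoints and $\ell$ is the integer part of its surprise.

Let $A(u,v,\ell)$ be the event that some $u$--$v$ path has a cost of surprise at least $\ell$. By~\eqref{eq:tail}, it has $\mu$-probability at most $2^{-\ell}$. The segments certify the events named by their labels, using disjoint sets of agents.

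Fix a list of labels, and let $\ell^*$ be the sum of their third entries. By Fact~\ref{fact:bkr}, the irregular profiles with this list have $\mu$-probability at most $2^{-\ell^*}$. By~\eqref{eq:three}, each has $W(x)\le8C2^{\ell^*-L}$. So their $\pi$-probability is at most $8C2^{-L}$. There are at most $h^3$ lists.
\end{proof}

\paragraph{A small family of cuts}
A \emph{cut} is a set $S\subseteq N$. We write $x_Sy$ for the profile that agrees with $x$ on $S$ and with $y$ elsewhere. Let $K=2^{8L}$, which is polynomial in $n$, $b$, and $1/\xi$. In the next claim, it is essential that the family $\mathcal S$ does not depend on $x$.

\begin{claim}\label{claim:cuts}
There is a family $\mathcal S$ of at most $(nh)^2(n+1)(2n+1)^4$ cuts with the following property. For every regular $x$ there are cuts $\emptyset=S_0,S_1,\dots,S_T=N$ in $\mathcal S$, with $T\le2n^2$, such that consecutive cuts differ in at most ten agents and each cut $S$ of the sequence satisfies
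\begin{equation}\label{eq:split}
W(x)\le K\,W(x_Sy)\,W(y_Sx)\qquad\text{for all }y\in\Omega.
\end{equation}
\end{claim}

\begin{proof}
For nodes $s\ne u$, a real $a$, and $\ell\in\{0,\dots,b\}$, the \emph{region} $R(s,u,a,\ell)$ consists of $s$, $u$, and every other node $w$ for which there are reals $a_1,a_2$ with
\[
a_1+a_2\le a\qquad\text{and}\qquad\sigma_{sw}(a_1)+\sigma_{wu}(a_2)\le\ell+L.
\]
We also count $\emptyset$ and $V$ as regions. For fixed $s,u,\ell$, the region grows with $a$, so it takes at most $n-1$ values. Hence there are at most $nh$ regions.

A \emph{blend} is a node set $(R\cap\{1,\dots,r\})\cup(R'\cap\{r+1,\dots,n\})$, where $R,R'$ are regions and $0\le r\le n$. Let $\mathcal S$ consist of all cuts that differ in at most four agents from $\{v^+,v^-:v\in U\}$ for some blend $U$. This family has the stated size.

If $W(x)=1$, then every cut satisfies~\eqref{eq:split}, and we add the agents one node at a time. Now let $x$ be regular with witness $v_0,\dots,v_k$. Put $R_0=\emptyset$, $R_k=V$, and
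\[
R_i=R(v_0,v_i,\cost(0,i),\lceil\varphi_i\rceil)\qquad\text{for }0<i<k.
\]
For $0<i<k$ these regions have two properties.
\begin{enumerate}
\item[(a)] The nodes $v_0,\dots,v_i$ belong to $R_i$.
\item[(b)] If $i<m<k$ and $v_m\in R_i$, then $\varphi_m\le\varphi_i+3L$ or $\varphi_m\ge\varphi_k-3L$.
\end{enumerate}
Property (a) holds because $\sigma(0,j)+\sigma(j,i)\le\varphi_i+L$ for $0<j<i$, by~\eqref{eq:upper}. For (b), take $a_1,a_2$ showing that $w=v_m$ belongs to $R_i$. Both $\sigma_{v_0w}(a_1)$ and $\sigma_{wv_i}(a_2)$ are at most $\varphi_i+1+L$, and
\[
\bigl(a_1+\cost(m,k)\bigr)+\bigl(a_2+\cost(i,m)\bigr)\le\cost(0,k).
\]
If $a_2+\cost(i,m)<0$, apply Claim~\ref{claim:glue} to the nodes $w,v_i,w$. With~\eqref{eq:upper}, it gives
\[
\varphi_k\le\log(1/q)\le(\varphi_i+1+L)+(\varphi_m-\varphi_i+L)+\log C\le\varphi_m+3L.
\]
Otherwise $a_1+\cost(m,k)\le\cost(0,k)$, where the right side is negative if the witness is a cycle. Claim~\ref{claim:glue} for the nodes $v_0,w,v_k$ then gives
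\[
\varphi_k\le\sigma_{v_0v_k}(a_1+\cost(m,k))\le(\varphi_i+1+L)+(\varphi_k-\varphi_m+L)+\log C,
\]
so that $\varphi_m\le\varphi_i+3L$. This proves (b).

For $i=1,\dots,k$ in turn, pass from $R_{i-1}$ to $R_i$ through the blends
\[
U=(R_i\cap\{1,\dots,r\})\cup(R_{i-1}\cap\{r+1,\dots,n\}),\qquad r=0,\dots,n.
\]
We turn each such $U$ into a cut that satisfies~\eqref{eq:split}. By (a), $U$ contains $v_1,\dots,v_{i-1}$. Since surprises are nonnegative, \eqref{eq:upper} implies $\varphi_{i-1}\le\varphi_i+L$. Thus (b) shows that every $v_j\in U$ with $i<j<k$ has
\[
\varphi_j\le\varphi_i+4L\qquad\text{or}\qquad\varphi_j\ge\varphi_k-3L.
\]
Let $m'$ be the least index in $[i,k]$ with $\varphi_{m'}\ge\varphi_k-3L$. Let $m$ be the largest index in $[i,m']$ with $\varphi_m\le\varphi_i+4L$. These exist because $k$ and $i$, respectively, qualify. No node $v_j$ with $m<j<m'$ lies in $U$. Moreover, by~\eqref{eq:lower},
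\[
\sigma(m,m')\ge\varphi_k-\varphi_i-8L.
\]

Form $S$ from $\{v^+,v^-:v\in U\}$ by adding $v_0^+$ and $v_i^-$ and, if $m<m'$, removing $v_m^+$ and $v_{m'}^-$. The segments $(0,i)$ and $(m,m')$ have disjoint sets of agents. So $S$ contains every agent of the first and none of the second. For any $y$, the first segment keeps its cost in $x_Sy$, and the second keeps its cost in $y_Sx$. Hence
\[
W(x_Sy)\,W(y_Sx)\ge2^{\varphi_i+\sigma(m,m')}\ge W(x)/K.
\]
Finally, put $\emptyset$ at the start of the sequence and $N$ at the end. Both satisfy~\eqref{eq:split} because $W\ge1$. Consecutive blends differ in at most one node, so consecutive cuts differ in at most $2+4+4$ agents. The number of steps is $k(n+1)+1\le2n^2$.
\end{proof}

\paragraph{Sampling and estimation}
A \emph{guide} is a rational function $\widehat W$ on $\Omega$, computable in polynomial time, with $W/4\le\widehat W\le4W$. It defines the distribution $\widehat\pi$ proportional to $\mu\widehat W$. Pointwise, $\widehat\pi$ is within a factor $16$ of $\pi$.

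\begin{claim}\label{claim:sample}
Given a guide and $\delta\in(0,1)$, one can sample within total variation distance $\delta$ of $\widehat\pi$ in time polynomial in the input length and $1/\delta$.
\end{claim}

\begin{proof}
We use a lazy Metropolis chain $\mathsf M$. From state $z$, it stays put with probability $1/2$. Otherwise it forms a proposal $z'$ by doing the following ten times: choose an agent uniformly, and give her a uniformly chosen type from her list. It moves to $z'$ with probability $\min\{1,\widehat\pi(z')/\widehat\pi(z)\}$. Proposals are symmetric, so $\mathsf M$ is reversible with respect to $\widehat\pi$.

Write $z\sim z'$ if the profiles differ in at most ten agents. Such a move is proposed with probability at least $p=(2n\tau)^{-10}$, where $\tau$ is the length of the longest list. The Dirichlet form $\mathcal E(g)=\langle g,(I-\mathsf M)g\rangle_{\widehat\pi}$ therefore satisfies
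\begin{equation}\label{eq:dirichlet}
\mathcal E(g)\ge\frac p{64}\sum_{z\sim z'}\min\{\pi(z),\pi(z')\}\,(g(z)-g(z'))^2,
\end{equation}
where the sum is over ordered pairs.

For each regular $x$ and each $y$, send $\pi(x)\mu(y)$ units of flow from $y$ to $x$ along $x_{S_0}y,\dots,x_{S_T}y$, using the cuts of Claim~\ref{claim:cuts}. For fixed $S$, the map $(x,y)\mapsto(z,\bar z)=(x_Sy,y_Sx)$ is a bijection that preserves $\mu\times\mu$. Whenever $S$ occurs in the sequence for $x$, inequality~\eqref{eq:split} gives
\[
\pi(x)\mu(y)=\mu(z)\mu(\bar z)W(x)/Z\le KZ\,\pi(z)\pi(\bar z).
\]
Sum over $\bar z$, over $S\in\mathcal S$, and over the at most $2n^2$ steps. The flow leaving a profile $z$, and likewise the flow entering it, is at most $2n^2|\mathcal S|Kh\,\pi(z)$. So the flow on a move $(z,z')$ is at most $2n^2|\mathcal S|Kh\min\{\pi(z),\pi(z')\}$.

Let $H=16h$ and $g:\Omega\to[0,H]$. Then
\[
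\Var_{\widehat\pi}(g)\le\E_{\widehat\pi}(g-\E_\mu g)^2\le16\sum_{x,y}\pi(x)\mu(y)(g(x)-g(y))^2.
\]
We bound the terms with irregular $x$ by Claim~\ref{claim:regular}. For regular $x$, we apply the Cauchy--Schwarz inequality along the flow path, and then use the flow bound and~\eqref{eq:dirichlet}. This yields
\begin{equation}\label{eq:poincare}
\Var_{\widehat\pi}(g)\le16\xi H^2+\Gamma\,\mathcal E(g),\qquad
\Gamma=4096\,n^4|\mathcal S|Kh/p.
\end{equation}

Start the chain from $\mu$. Its density with respect to $\widehat\pi$ after $t$ steps is $g_t=\mathsf M^tg_0$. We have $g_0=\mu/\widehat\pi\le H$, so $0\le g_t\le H$ for all $t$. Since the chain is lazy, its eigenvalues are nonnegative, and
\[
\Var_{\widehat\pi}(g_t)-\Var_{\widehat\pi}(g_{t+1})=\langle g_t,(I-\mathsf M^2)g_t\rangle_{\widehat\pi}\ge\mathcal E(g_t)\ge0.
\]
Hence, for every $t^*\ge1$, some $t<t^*$ has $\mathcal E(g_t)\le H^2/t^*$. The variance does not increase with time, so~\eqref{eq:poincare} gives
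\[
\Var_{\widehat\pi}(g_{t^*})\le16\xi H^2+\Gamma H^2/t^*.
\]
First choose $\xi=\delta^2/(32H^2)$, and then choose $t^*\ge2\Gamma H^2/\delta^2$. An explicit polynomial $t^*$ suffices. The variance is then at most $\delta^2$, so the total variation distance is at most $\delta/2$. The remaining $\delta/2$ allows us to simulate all random choices with polynomially many fair bits.
\end{proof}

\begin{claim}\label{claim:estimate}
Given a guide and $\gamma,\beta\in(0,1)$, one can construct step functions $\widehat F_{uv}$ such that, with probability at least $1-\beta$,
\[
|\widehat F_{uv}(a)-F_{uv}(a)|\le\gamma F_{uv}(a)\qquad\text{for all }u\ne v\text{ and }a\in[-\infty,+\infty].
\]
The time is polynomial in the input length, $1/\gamma$, and $1/\beta$.
\end{claim}

\begin{proof}
Suppose first that $z_1,\dots,z_M$ are independent exact samples from $\widehat\pi$. For an event $A$, let
\[
Y_A=\frac1M\sum_{j=1}^M\frac{\mathbf 1[z_j\in A]}{\widehat W(z_j)}.
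\]
Its mean is $\mu(A)/\E_\mu\widehat W\ge\mu(A)/(4h)$. If $A=\{d_{uv}\le a\}$, then $W\ge1/\mu(A)$ on $A$, so every summand lies in $[0,4\mu(A)]$. By the Chernoff bound, $Y_A$ has relative error above $\gamma/3$ with probability at most $2\exp(-M\gamma^2/(432h))$.

There are at most $n^2|\Omega|\le n^22^b$ distinct events of this form, and $\Omega$ is one of them. For polynomial $M$, all the estimates are therefore accurate with probability at least $1-\beta/2$. We set $\widehat F_{uv}(a)=Y_{\{d_{uv}\le a\}}/Y_\Omega$. Drawing the samples by Claim~\ref{claim:sample}, with $\delta=\beta/(2M)$, adds at most $\beta/2$ to the failure probability.
\end{proof}

\paragraph{Finding a guide}
We now drop the assumption $q>0$. Let $2^{-b_0}$, with $b_0$ a polynomially bounded positive integer, be a lower bound on the probability of every profile of the input. Add two new nodes $u^*,v^*$ that have no arcs to or from the old nodes. The arc $(v^*,u^*)$ has cost $0$. The arc $(u^*,v^*)$ has cost $-1$ if the outgoing agent of $u^*$ has type \emph{on}, and cost $+\infty$ if she has type \emph{off}.

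In \emph{stage} $t$ she is on with probability $2^{-t}$, for $t=1,\dots,t_{\max}$, where $t_{\max}=b_0+\lceil\log(4/\varepsilon)\rceil$. The probability of a negative cycle in stage $t$ is
\[
q_t=q+2^{-t}(1-q)>0,
\]
so the claims apply to every stage, with $b=b_0+t_{\max}$. Let $W_t$ be the function $W$ of stage $t$. Between consecutive stages the functions $d_{uv}$ stay the same, and each profile probability changes by a factor of at most two. Hence $W_{t+1}$ is within a factor two of $W_t$.

Since $q_1\ge1/2$, the constant $1$ is a guide for stage $1$. Given a guide for stage $t$, apply Claim~\ref{claim:estimate} with $\gamma=\varepsilon/4$ and $\beta=\varepsilon/(4t_{\max})$. Abort if some estimate is zero. Otherwise, round $\max_{u\ne v}1/\widehat F_{uv}(d_{uv}(x))$ to a power of two, changing it by a factor of at most $\sqrt2$. The resulting function of $x$ is within a factor $4\sqrt2/3<2$ of $W_t$, so it is a guide for stage $t+1$. Its values have polynomial bit length.

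With probability at least $1-\varepsilon/4$, all stages succeed. The last one gives an estimate $\widehat q=\widehat F_{uv}(-\infty)$ of $q_{t_{\max}}$ with relative error at most $\varepsilon/4$. Either $q=0$ or $q\ge2^{-b_0}$, and $0\le q_{t_{\max}}-q\le\varepsilon2^{-b_0}/4$. We return $0$ if $\widehat q<2^{-b_0-1}$, and $\widehat q$ otherwise. This is an FPRAS.

Finally, suppose $q>0$. In the last stage, consider the event that the new agent is off and the old nodes contain a negative cycle. The guide is constant on this event. Conditioned on it, $\widehat\pi$ therefore induces exactly $\mu(\cdot\mid B)$ on the old agents. The event has $\widehat\pi$-probability at least $1/(32h)$. We draw polynomially many sufficiently accurate samples by Claim~\ref{claim:sample} and return the first one in the event, or an arbitrary profile if there is none. This proves the sampling statement.
\end{proof}

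Theorem~\ref{thm:main} and Fact~\ref{fact:cycle} give our result for markets.

\begin{corollary}\label{cor:markets}
In the lottery model, {\sc NonPO-Probability} has an FPRAS for the assignment problem and for two-sided one-to-one matching, with or without money.
\end{corollary}

The theorem also accommodates capacities and nested quotas. In a \emph{matroid-constrained assignment problem}, a feasible assignment is a set of agent--item pairs that has exactly one pair per agent and is independent in a fixed matroid, given by an independence oracle. Pareto optimality is relative to the feasible assignments.

\begin{corollary}
In the lottery model, {\sc NonPO-Probability} has an FPRAS for matroid-constrained assignment problems, with or without money.
\end{corollary}

\begin{proof}
Let $P$ be the given feasible assignment. Give each pair $(i,o)$ the cost to agent $i$ of moving from her item to $o$, as before Fact~\ref{fact:cycle}. Then $P$ is PO exactly when it has minimum cost among feasible assignments.

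Form a network whose nodes are the pairs. From $e\in P$, add an arc to each other pair $f$ of the same agent, with the cost of $f$. From $f\notin P$, add an arc of cost zero to each $e\in P$ for which $P-e+f$ is independent. The optimality criterion for weighted matroid intersection~\cite[Section~41.3]{Schr} says that $P$ has minimum cost if and only if this network has no negative cycle. The type of an agent affects only the arcs leaving her pair in $P$, so Theorem~\ref{thm:main} applies.
\end{proof}

With money, we can measure the size of the inefficiency as well as its probability.

\begin{theorem}\label{thm:loss}
In the lottery model with money, {\sc ExpectedWelfareLoss} has an FPRAS for the assignment problem and for two-sided one-to-one matching.
\end{theorem}

\begin{proof}
Scale all values to integers, and let $\Delta(x)$ be the welfare loss. The \emph{gain} of a cycle is minus its cost, and $\Delta(x)$ is the largest total gain of a set of disjoint cycles. Let $\lambda(x)$ be the largest gain per arc of a cycle, or zero if no cycle has positive gain. Then $\lambda\le\Delta\le n\lambda$, and $\lambda\ge1/n$ whenever $\lambda>0$.

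Put $a_r=2^r/(2n)$ for $r=0,1,\dots$, stopping once $a_r$ exceeds the absolute value of every arc cost. Let $B_r=\{\lambda>a_r\}$ and $G=\sum_ra_r\mathbf 1_{B_r}$. Then $\lambda/2\le G\le2\lambda$, and
\[
\E_\mu\Delta=\sum_ra_r\,\mu(B_r)\,\E_\mu[\Delta/G\mid B_r],
\]
where terms with $\mu(B_r)=0$ are omitted. The sum has polynomially many nonnegative terms.

The event $B_r$ says that there is a negative cycle after $a_r$ is added to every arc cost. By Theorem~\ref{thm:main}, we can estimate $\mu(B_r)$ and approximately sample from $\mu(\cdot\mid B_r)$. On $B_r$, the ratio $\Delta/G$ lies in $[1/2,2n]$ and is computable in polynomial time. Averaging polynomially many samples therefore estimates its conditional mean with small relative error.
\end{proof}

\section{Independent Uncertainty Models}\label{sec:indep}

We turn to assignment problems in which an agent may have exponentially many types. Here the type of agent $i$ determines the whole row $(c_{ij})_{j\ne i}$ of arc costs. We assume that finite costs are integers of polynomially bounded length. A \emph{tail event} for agent $i$ is an event $\{c_{ij}\le a\}$, where $a$ is an integer or $+\infty$. A model has \emph{tail access} if, in polynomial time, we can compute the rational probability of any tail event and, when it is positive, sample the row conditioned on that event.

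For strict preferences without money, this means that we can sample a ranking, compute the probability that the agent prefers a given item to her own, and sample her ranking conditioned on that comparison. The compact indifference model~\cite{ABG,ABHR}, where ties are broken uniformly at random, is an example. There each such probability is $0$, $1/2$, or $1$.

\begin{theorem}\label{thm:indep}
For any independent uncertainty model with tail access, {\sc NonPO-Probability} for the assignment problem has an FPRAS, with or without money.
\end{theorem}

\begin{proof}
We replace each distribution by a short lottery, using importance sampling in the manner of~\cite{KLM,LaSc}. Fix an agent $i$, and let $\mu_i$ be the distribution of her row. Given all other rows, the set of rows of $i$ that produce a negative cycle is either the whole space or $\bigcup_{j\ne i}\{c_{ij}<-D_{ji}\}$, where $D_{ji}$ does not depend on row $i$. In both cases it is a union of tail events.

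It therefore suffices to find a lottery $\mu_i'$ that approximates the probability of every union of tail events with relative error $\varepsilon/(4n)$. Replacing the distributions one at a time then changes the answer by a relative error of at most $\varepsilon/2$, and we apply Corollary~\ref{cor:markets} with error $\varepsilon/4$.

Tail probabilities are computable in polynomial time, so the nonzero ones are at least $2^{-b}$ for some polynomially bounded $b$. For each $j\ne i$ and $\ell\in\{0,\dots,b\}$, find by binary search the largest event $\{c_{ij}\le a\}$ of probability at most $2^{-\ell}$. Let $A_1,\dots,A_J$ be those with positive probability. The whole space is among them. The uniform mixture of the distributions $\mu_i(\cdot\mid A_r)$ has density
\[
\rho(z)=\frac1J\sum_{r=1}^J\frac{\mathbf 1[z\in A_r]}{\mu_i(A_r)}
\]
with respect to $\mu_i$. Draw $M$ independent rows from this mixture, and give each drawn row $z$ the weight $1/(M\rho(z))$.

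Let $U$ be a union of tail events, and let $z\in U$ have positive probability. Then $z$ lies in a tail event $A\subseteq U$, and $A$ is contained in some $A_r$ with $\mu_i(A_r)\le2\mu_i(A)$. Hence $1/\rho(z)\le2J\mu_i(U)$. The total weight drawn in $U$ is thus an average of independent variables in $[0,2J\mu_i(U)]$ with mean $\mu_i(U)$.

A union of tail events is specified by one threshold per item, so the logarithm of the number of unions is polynomial. By the Chernoff and union bounds, polynomial $M$ gives relative error at most $\varepsilon/(12n)$ for all unions, except with probability $1/(100n)$. This includes the whole space. Normalizing the weights gives the required lottery $\mu_i'$.
\end{proof}

\section{Paired Lottery Model}

Our algorithms allow any correlation within one agent's preferences. Correlation between just two agents at a time already makes the problem hard. The argument adapts the classical reduction for paths that avoid forbidden pairs~\cite{GMO}.

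\begin{theorem}\label{thm:pairs}
In the paired lottery model, it is NP-hard to decide whether a given assignment fails to be PO with positive probability, even for strict preferences without money. Hence {\sc NonPO-Probability} has no FPRAS in this model unless NP${}={}$RP.
\end{theorem}

\begin{proof}
We reduce from 3SAT. An agent \emph{envies} a set of agents if she ranks their items first and her own item next. Create a hub agent for each clause, and order the hubs cyclically. For each occurrence of a literal, create a chain that consists of an entry agent followed by one agent for each occurrence of the opposite literal.

A hub envies the entry agents of its clause. An \emph{active} chain agent envies only her successor, where the successor of the last agent is the next hub. An inactive agent envies nobody. Entry agents are always active. Any two opposite occurrences determine a pair of agents, one in each chain, and an independent fair coin makes exactly one of the two active. These pairs are disjoint.

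A trading cycle must visit every hub and traverse one fully active chain for each clause. A choice of chains can be fully active exactly when it contains no two opposite literals. So a trading cycle has positive probability if and only if the formula is satisfiable. An FPRAS would decide this with bounded error, which implies NP${}={}$RP.
\end{proof}

\section{Conclusions}

In the lottery model, the probability that a matching is Pareto optimal is hard to approximate, whereas the probability that it is not has an FPRAS. The positive result survives ties, money, and uncertainty on both sides of the market. It fails when agents are correlated in pairs.

Several questions remain. Our bound on the running time is far from practical, and we do not know a deterministic approximation scheme. The roommates problem is not covered, because odd cycles obstruct the uncrossing step in Claim~\ref{claim:glue}. It would also be interesting to approximate the probability that the welfare loss exceeds a given positive threshold, since that event may require many cycles at once.

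\end{document}
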